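# The Smallest Conic Formulations of the Semidefinite Relaxation of the Generalized Extended Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Li gave two second order cone formulations of the semidefinite relaxation of the generalized extended trust region subproblem in $n$ variables. One uses $n$ cones of dimension three, and the other uses two cones of dimension about $n$. We determine how far these formulations can be compressed. Assuming that a nonnegative combination of the two Hessians is positive definite, we characterize all products of Lorentz and real semidefinite cones over which the quadratic part of the relaxation has an extended formulation, with linear constraints not counted. When the generalized eigenvalues are distinct, the least total cone dimension is exactly $n+1+\lceil\sqrt{8(n-1)}\rceil$, and the least order of a single semidefinite block is exactly $1+\lceil 2\sqrt{n-1}\rceil$. For generic diagonal problems with $m$ quadratic constraints, under the same definiteness assumption, every second order cone formulation has total dimension at least $n+(n/m)^{m/(m+1)}$. This exponent is attained for $m=1$ and, on an open set of instances, for $m=2$.

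**Keywords:** quadratically constrained quadratic programming • extended trust region subproblem • second order cone programming • extension complexity • eigenvalue interlacing

## 1. Introduction

This paper concerns the quadratically constrained quadratic program (QCQP)

$$
\begin{aligned}
\min\quad & f_0(x):=x^TQ_0x+b_0^Tx\\
\text{s.t.}\quad & f_i(x):=x^TQ_ix+b_i^Tx+e_i\le 0,\quad i=1,\dots,m,\\
& Ax\le_{\mathcal K}c,
\end{aligned}\tag{P}
$$

where the $Q_i$ are real symmetric $n\times n$ matrices, $n\ge2$, and $\mathcal K$ is a proper cone. The case $m=1$ is the *generalized extended trust region subproblem* (GETRS) of Jiang and Li [13]. The semidefinite programming (SDP) relaxation of (P) replaces each $x^TQ_ix$ by a variable $s_i$ and requires $(x,s)$ to lie in

$$
\mathcal S=\{(x,s)\in\mathbb R^n\times\mathbb R^{m+1}:\ \exists X\succeq xx^T,\ \ Q_i\bullet X\le s_i,\ i=0,\dots,m\}.
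$$

The set $\mathcal S$ depends only on the Hessians. Any description of it therefore gives the SDP bound for all linear terms, constants and conic constraints.

Two second order cone programming (SOCP) descriptions are known for $m=1$. Ben-Tal and den Hertog [2] and Locatelli [16] diagonalize the Hessians simultaneously and use $n$ three-dimensional cones. Ho-Nguyen and Kılınç-Karzan [11], Jiang and Li [12], and Wang and Kılınç-Karzan [21] aggregate the quadratic functions into two convex ones, which takes two cones of dimension about $n$. Jiang and Li [13] developed both relaxations for the GETRS and gave conditions under which they are exact. Both also apply to diagonal QCQPs; see Wang and Kılınç-Karzan [22], and Burer and Ye [4] for exactness in that setting. For the GETRS, the total cone dimensions are $3n$ and about $2n$. We ask for the smallest possible value.

General lower bounds for conic formulations do not answer this question. The obstructions of Fawzi [7], Averkov [1], Saunderson [17], and Scheiderer [18] concern the types of cones that a set requires, and here three-dimensional cones already suffice. The closest result is due to Li and Shu [14]. By counting dimensions of families of faces, they proved that a convex body with a $d$-dimensional semialgebraic set of extreme points needs a semidefinite block of order at least $2\sqrt d$, which is sharp for the ball. Such a count suggests the leading terms below. It does not detect the interaction between two Hessians, and it does not provide matching formulations.

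We allow arbitrary auxiliary variables and linear constraints, and we call the sum of the dimensions of the nonpolyhedral cones the *size*. Suppose that some nonnegative combination of the Hessians is positive definite. Our results are the following.

1. For the GETRS, an interlacing condition decides which products of Lorentz and semidefinite cones can describe $\mathcal S$. If the generalized eigenvalues are distinct, the least size with $r$ Lorentz cones, $2\le r\le n$, is
$$n-1+\Big\lceil \frac{n-1}{r-1}\Big\rceil+2r .$$
The relaxations of [13] correspond to the endpoints $r=2$ and $r=n$. The minimum is $n+1+\lceil\sqrt{8(n-1)}\rceil$, attained near $r=\sqrt{n/2}$, and semidefinite cones do not lower it.
2. For $n\ge4$ and distinct generalized eigenvalues, tailoring the formulation to one instance saves at most four units of size, provided that $\mathcal K$ is polyhedral and a regularity condition holds.
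3. For generic diagonal QCQPs, every SOCP formulation of $\mathcal S$ has size at least $n+(n/m)^{m/(m+1)}$. Thus size $n+O(\sqrt n)$ is impossible once there is a second quadratic constraint. For $m=2$, size $n+O(n^{2/3})$ is attained on an open set of instances.

Section 2 treats the GETRS, Section 3 treats diagonal QCQPs, and Section 4 concludes.

### 1.1. Notation

We write $\mathbb L^d$ for the Lorentz cone in $\mathbb R^d$ and $\mathbb S^k_+$ for the cone of real positive semidefinite (p.s.d.) matrices of order $k$. A constraint $\|Vx\|^2\le y$, where $V$ has $\rho$ rows, is a constraint over $\mathbb L^{\rho+2}$. We set

$$\Phi(x)=(x^TQ_ix)_{i=0}^m,\qquad Q(\gamma)=\sum_{i=0}^m\gamma_iQ_i,\qquad \Gamma=\{\gamma\in\mathbb R^{m+1}_+:Q(\gamma)\succeq0\}.$$

The dual of a cone $D$ is $D^*$.

## 2. Conic Formulations and Their Least Size for the GETRS

Sections 2.1 and 2.2 hold for every $m$. Section 2.3 classifies the formulations for $m=1$, and Section 2.4 considers individual instances.

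### 2.1. Blanket Assumptions

The following assumption is in force throughout the paper.

**Assumption 2.1.** *There is $\hat\gamma\ge0$ with $Q(\hat\gamma)\succ0$.*

It implies that $\Gamma$ has nonempty interior. For the GETRS it holds in the main case of [13], where $\{\lambda\ge0:Q_0+\lambda Q_1\succeq0\}$ has nonempty interior, once the common null space of $Q_0$ and $Q_1$ is removed.

The next lemma is standard (compare Fujie and Kojima [9] and [22, lemma 1]).

**Lemma 2.1.** *We have*
$$\mathcal S=\operatorname{conv}\{(x,s):\Phi(x)\le s\}=\{(x,s):x^TQ(\gamma)x\le\gamma^Ts\ \ \forall\gamma\in\Gamma\}.$$

**Proof.** The set $\mathcal S$ is convex and contains every $(x,s)$ with $\Phi(x)\le s$. If $X-xx^T=\sum_{k=1}^nu_ku_k^T$, then $(x,X)$ is the average of $(z,zz^T)$ over the $2n$ points $z=x\pm\sqrt n\,u_k$. This proves the first equality.

Next, $(x,s)\in\mathcal S$ exactly when $s-\Phi(x)$ lies in
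$$D=\{(Q_i\bullet W+v_i)_{i=0}^m:W\succeq0,\ v\ge0\}.$$
Along a convergent sequence in $D$, the numbers $Q(\hat\gamma)\bullet W$ are bounded above, so $W$ and $v$ are bounded. Hence $D$ is closed. Since $D^*=\Gamma$, we obtain $D=\Gamma^*$. □

**Definition 2.1.** Let $\mathcal C=K_1\times\dots\times K_J$, where each factor is $\mathbb L^d$ with $d\ge3$ or $\mathbb S^k_+$ with $k\ge2$. A *formulation* of a set $\mathcal R$ over $\mathcal C$ is a representation
$$\mathcal R=\pi(\Omega),\qquad \Omega=\{w:G_0(w)\ge0,\ G_j(w)\in K_j,\ j=1,\dots,J\},$$
where all maps are affine and $G_0$ has any finite number of components. Its *size* is $\dim\mathcal C$.

A *rank list* of $\mathcal C$ is a list of positive integers formed as follows. Each factor $\mathbb L^d$ contributes the single entry $d-2$. Each factor $\mathbb S^k_+$ contributes $\kappa$ entries equal to $k-\kappa$, for a freely chosen $\kappa\in\{1,\dots,k-1\}$.

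### 2.2. The Curvature Supplied by Each Cone

Our lower bounds come from expanding a dual certificate to second order at a generic point. The use of conic duality follows Gouveia et al. [10]. Semialgebraic selections and local arguments appear in Scheiderer [18].

**Lemma 2.2.** *Let $\mathcal R$ have a formulation over $\mathcal C$. Let $U\subseteq\mathbb R^\nu$ be nonempty, open and semialgebraic, and let $\varphi:U\to\mathcal R$ be semialgebraic. Call $H\in\mathbb S^\nu_+$ a contact form at $u_0\in U$ if some affine function $\ell$, nonnegative on $\mathcal R$, satisfies*
$$\ell(\varphi(u_0+h))=h^THh+o(\|h\|^2).$$
*There is $u_0\in U$ with the following properties.*

1. *If $\mathcal C=\prod_j\mathbb L^{\rho_j+2}$, there are $V_j\in\mathbb R^{\rho_j\times\nu}$ such that every contact form at $u_0$ is a nonnegative combination of the matrices $V_j^TV_j$.*
2. *For general $\mathcal C$ and any two contact forms $H_1,H_2$ at $u_0$, there are a rank list $(\rho_1,\dots,\rho_r)$ of $\mathcal C$, matrices $V_j\in\mathbb R^{\rho_j\times\nu}$ and numbers $\theta_j\in[0,1]$ such that*
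$$H_1=\sum_{j=1}^r\theta_jV_j^TV_j,\qquad H_2=\sum_{j=1}^r(1-\theta_j)V_j^TV_j.\tag{1}$$

**Proof.** Regard each linear inequality as a constraint over $\mathbb R_+$. Restrict $w$ to the affine hull of $\Omega$, and take $w^\circ$ in the relative interior of $\Omega$. Each constraint maps $\Omega$ into the smallest face of its cone that contains the image of $w^\circ$. Replace the cone by this face, and delete the constraint if the face is $\{0\}$. The new system is strictly feasible. Each Lorentz cone has been kept, deleted or reduced to $\mathbb R_+$. Each semidefinite cone has been deleted or replaced by one of no larger order.

By semialgebraic choice and cell decomposition [20], there is a semialgebraic map $w:U\to\Omega$ with $\pi\circ w=\varphi$, and an open ball on which $w$ is $C^1$ and every constraint value $G(w(u))$ has constant rank. Here a point of a Lorentz cone has rank $0$, $1$ or $2$ according as it is zero, a nonzero boundary point or an interior point. Let $u_0$ be the center of the ball.

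Let $\ell$ define a contact form $H$ at $u_0$. Then $\ell\circ\pi$ has minimum zero on $\Omega$. Strong conic duality [3] gives multipliers $\Lambda_G$ in the dual cones such that
$$\ell(\varphi(u))=\sum_G\langle\Lambda_G,G(w(u))\rangle,\tag{2}$$
where the sum is over all constraints. Every term is nonnegative, so every term vanishes at $u_0$. If a constraint has rank zero, its term vanishes throughout the ball. If it has full rank, its multiplier is zero. In particular, the linear inequalities contribute nothing. Two cases remain.

- *A semidefinite constraint of rank $\rho\ge1$ and corank $\kappa\ge1$.* After a fixed congruence, $M(u)=G(w(u))$ satisfies $M(u_0)=\operatorname{diag}(I_\rho,0)$. The multiplier is then $\operatorname{diag}(0,B)$ with $B\in\mathbb S^\kappa_+$. Constant rank gives $M_{22}=M_{12}^TM_{11}^{-1}M_{12}$ near $u_0$. Let $W(h)\in\mathbb R^{\rho\times\kappa}$ be the derivative of $M_{12}$ at $u_0$ in direction $h$. The term in (2) at $u_0+h$ equals
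$$\operatorname{tr}\big(W(h)BW(h)^T\big)+o(\|h\|^2).\tag{3}$$
- *A rank-one constraint over $\mathbb L^{\rho+2}$.* Choose coordinates in which the cone is $\{(\alpha,\beta,v):\alpha,\beta\ge0,\ \alpha\beta\ge\|v\|^2\}$ and the value at $u_0$ is $(1,0,0)$. The multiplier is then the functional $B\beta$ for a scalar $B\ge0$. Since $\beta=\|v\|^2/\alpha$ near $u_0$, we again obtain (3), with $\kappa=1$ and $W$ the derivative of $v$.

Thus $h^THh$ is the sum of the quadratic terms in (3). The maps $W$ do not depend on $\ell$, which proves part 1.

For part 2, let $B_1,B_2\in\mathbb S_+^\kappa$ be the matrices that $H_1,H_2$ assign to one constraint. Simultaneous diagonalization of two p.s.d. matrices gives
$$B_1=\sum_{i=1}^\kappa\theta_ig_ig_i^T,\qquad B_2=\sum_{i=1}^\kappa(1-\theta_i)g_ig_i^T,$$
with $\theta_i\in[0,1]$ and possibly some $g_i=0$. The $\kappa$ linear maps $h\mapsto W(h)g_i$, each with $\rho$ rows, give this constraint's contribution to (1). In both parts, we add zero rows or zero matrices for cones that were reduced or contributed nothing. □

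### 2.3. Classification of the Formulations

Let $m=1$. Then $\Gamma$ is generated by two linearly independent vectors $\gamma^1,\gamma^2$. Put $H_k=Q(\gamma^k)$ and $H=H_1+H_2\succ0$. Lemma 2.1 gives
$$\mathcal S=\{(x,s):x^TH_kx\le(\gamma^k)^Ts,\ k=1,2\},\tag{4}$$
which is the aggregated relaxation of [13]. Let $0\le a_1\le\dots\le a_n\le1$ be the eigenvalues of $T=H^{-1/2}H_1H^{-1/2}$.

We use Cauchy's interlacing theorem and its converse.

**Lemma 2.3** (Fan and Pall [6]). *Let $\Theta$ be a real symmetric matrix with eigenvalues $\tau_1\le\dots\le\tau_N$, where $N\ge n$. There is a real $N\times n$ matrix $V$ with $V^TV=I$ and $V^T\Theta V=T$ if and only if*
$$\tau_i\le a_i\le\tau_{i+N-n},\qquad i=1,\dots,n.\tag{5}$$

**Theorem 2.1.** *Let $m=1$ and let Assumption 2.1 hold. Then $\mathcal S$ has a formulation over $\mathcal C$ if and only if there are a rank list $(\rho_1,\dots,\rho_r)$ of $\mathcal C$ with sum $N\ge n$ and numbers $\theta_1,\dots,\theta_r\in[0,1]$ such that the sorted sequence $\tau$ formed by repeating each $\theta_j$ exactly $\rho_j$ times satisfies (5).*

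**Proof.** Suppose that a formulation exists. Apply Lemma 2.2 to $\varphi(x)=(x,\Phi(x))$, and call the resulting point $x_0$. For $\gamma\in\Gamma$, the affine function
$$\ell(x,s)=\gamma^Ts-2x_0^TQ(\gamma)x+x_0^TQ(\gamma)x_0\tag{6}$$
is nonnegative on $\mathcal S$ and satisfies $\ell(\varphi(x_0+h))=h^TQ(\gamma)h$. Hence $H_1$ and $H_2$ are contact forms, and (1) holds. Stack the matrices $V_jH^{-1/2}$ into $V$, and put $\Theta=\operatorname{diag}(\theta_1I_{\rho_1},\dots,\theta_rI_{\rho_r})$. Then $V^TV=I$ and $V^T\Theta V=T$. Thus $N\ge n$, and (5) follows from Lemma 2.3.

Conversely, suppose that (5) holds, and take $V$ from Lemma 2.3 for this $\Theta$. The row blocks $V_j$ of $VH^{1/2}$ satisfy (1). By (4), $\mathcal S$ is the projection of
$$
\|V_jx\|^2\le y_j\ \ (j=1,\dots,r),\qquad \sum_j\theta_jy_j\le(\gamma^1)^Ts,\qquad \sum_j(1-\theta_j)y_j\le(\gamma^2)^Ts.\tag{7}
$$
Each Lorentz factor carries one of the quadratic constraints. A factor $\mathbb S_+^{\rho+\kappa}$ carries its $\kappa$ constraints, say those with indices $1,\dots,\kappa$, through
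$$\begin{pmatrix}I_\rho&W\\W^T&Y\end{pmatrix}\succeq0,\qquad W=[V_1x,\dots,V_\kappa x],\qquad Y_{jj}=y_j.$$
Indeed, a matrix $Y\succeq W^TW$ with this diagonal exists exactly when $y_j\ge\|V_jx\|^2$ for these indices. (This packing device is the one used for the ball by Thomas [19] and Li and Shu [14].) □

For generic Hessians the criterion does not depend on the eigenvalues.

**Condition 2.1.** *The numbers $a_1,\dots,a_n$ are distinct. Equivalently, $\operatorname{rank}Q(\gamma)\ge n-1$ for every nonzero $\gamma\in\mathbb R^2$.*

When the quadratic constraint is a ball, this says that $Q_0$ has distinct eigenvalues.

**Theorem 2.2.** *Let $m=1$ and let Assumption 2.1 hold. If $\mathcal C$ has a rank list with*
$$\sum_j\rho_j-\max_j\rho_j\ \ge\ n-1,\tag{8}$$
*then $\mathcal S$ has a formulation over $\mathcal C$. Under Condition 2.1 the converse also holds.*

**Proof.** Suppose that (8) holds, and put $\delta=\sum_j\rho_j-n$. Then $1\le\rho_j\le\delta+1$ for all $j$. Define
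$$p_j=\rho_1+\dots+\rho_{j-1},\qquad \theta_j=a_{\min\{p_j+1,n\}}.$$
The $\theta_j$ are nondecreasing, so $\tau_i=\theta_j$ for $p_j<i\le p_j+\rho_j$. Fix $i\le n$. If $i$ lies in block $j$, then $\tau_i=a_{p_j+1}\le a_i$. If $i+\delta$ lies in block $j$, then $i\le p_j+\rho_j-\delta\le p_j+1$, so $a_i\le\theta_j=\tau_{i+\delta}$. This verifies (5).

Conversely, a formulation yields (1). For each $j$,
$$(1-\theta_j)H_1-\theta_jH_2=\sum_{i\ne j}(\theta_i-\theta_j)V_i^TV_i.\tag{9}$$
Under Condition 2.1 the left side has rank at least $n-1$. The right side has rank at most $\sum_{i\ne j}\rho_i$. □

**Corollary 2.1.** *Let $m=1$, and let Assumption 2.1 and Condition 2.1 hold. The formulations of $\mathcal S$ have the following properties.*

1. *One Lorentz cone never suffices. With exactly $r$ Lorentz cones, $2\le r\le n$, the least size is $n-1+\lceil (n-1)/(r-1)\rceil+2r$.*
2. *With Lorentz cones of dimension at most $d\ge3$, the least number of cones is $1+\lceil (n-1)/(d-2)\rceil$.*
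3. *The least size over all products of Lorentz and semidefinite cones is $n+1+\lceil\sqrt{8(n-1)}\rceil$. Lorentz cones attain it.*
4. *With a single semidefinite cone, the least order is $1+\lceil2\sqrt{n-1}\rceil$.*

*The upper bounds remain valid without Condition 2.1.*

**Proof.** A list satisfying (8), with $r$ entries and largest entry $b$, obeys
$$(r-1)b\ge n-1,\qquad \sum_j\rho_j\ge n-1+b.\tag{10}$$
This gives the lower bounds in parts 1 and 2. To attain the first, split $n-1$ into $r-1$ positive parts that differ by at most one, and append a copy of the largest part. To attain the second, take all entries equal to $d-2$.

For part 3, note that for $\rho,\kappa\ge1$,
$$\dim\mathbb S_+^{\rho+\kappa}-\kappa(\rho+2)=\tfrac12\big(\rho(\rho+1)+\kappa(\kappa-3)\big)\ge0 .$$
Together with (10) and the arithmetic–geometric mean inequality, this gives
$$\dim\mathcal C\ge\sum_j(\rho_j+2)\ge n+1+2(r-1)+b\ge n+1+\sqrt{8(n-1)}.$$
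Now let $k=\lceil\sqrt{8(n-1)}\rceil$, and let $a$ be an integer nearest to $k/4$. Then $1\le a\le n-1$ and
$$a(k-2a)=\frac{k^2-(k-4a)^2}{8}\ge n-1-\tfrac12.$$
By integrality, $a(k-2a)\ge n-1$. Part 1 with $r=a+1$ gives size at most $n+1+k$.

For part 4, condition (8) for $\mathbb S^k_+$ reads $(\kappa-1)(k-\kappa)\ge n-1$. The maximum of the left side over $\kappa$ is $\lfloor(k-1)^2/4\rfloor$. □

**Remark 2.1.** Under Condition 2.1, each relaxation of [13] is optimal in one respect. The diagonalized relaxation has the fewest three-dimensional cones, and the aggregated relaxation has the fewest Lorentz cones. Neither has the least size for large $n$. For $n=101$ their sizes are $303$ and at least $204$, whereas the optimum is $131$. The standard semidefinite block of order $102$ can be replaced by one of order $21$. All these formulations project onto $\mathcal S$, so the exactness conditions of [13] apply to them unchanged.

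**Example 2.1.** Let $x=(u,v)\in\mathbb R^k\times\mathbb R^k$, and let $D$ be diagonal with entries $0<d_1<\dots<d_k=1$. Take
$$x^TQ_0x=2u^TDv,\qquad x^TQ_1x=\|u\|^2+\|v\|^2.$$
Then Condition 2.1 holds, and $\Gamma$ is generated by $(1,1)$ and $(0,1)$. Expanding the squares shows that $\mathcal S$ is described by
$$\tfrac12\|Du\pm v\|^2\le y_\pm,\qquad u^T(I-D^2)u\le y_0,$$
$$2y_++y_0\le s_0+s_1,\qquad y_++y_-+y_0\le s_1.$$
The rank list is $(k,k,k-1)$, and the size is $3n/2+5$. This is optimal for three Lorentz cones.

### 2.4. Formulations for an Individual Instance

A formulation might exploit the linear terms and the constraints of one instance, or it might describe a relaxation tighter than the SDP. The lower bound is nearly unaffected, because Lemma 2.2 is local.

**Theorem 2.3.** *Let $m=1$ and $n\ge4$, and let Assumption 2.1 and Condition 2.1 hold. Suppose that $f_1(\bar x)=0$ and $\nabla f_1(\bar x)\ne0$. Let $\mathcal R\subseteq\mathbb R^{n+1}$ satisfy the following:*

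1. *$(x,f_0(x))\in\mathcal R$ for all $x$ near $\bar x$ with $f_1(x)=0$;*
2. *$\gamma_0f_0(x)+\gamma_1f_1(x)\le\gamma_0t$ for all $(x,t)\in\mathcal R$ and $\gamma\in\Gamma$.*

*If $\mathcal R$ has a formulation over $\mathcal C$, then some rank list of $\mathcal C$ satisfies $\sum_j\rho_j-\max_j\rho_j\ge n-3$. In particular,*
$$\dim\mathcal C\ge n-1+\lceil\sqrt{8(n-3)}\rceil.$$

**Proof.** Near $\bar x$, parametrize $\{f_1=0\}$ by a smooth semialgebraic immersion $\psi$ on an open ball of $\mathbb R^{n-1}$. Apply Lemma 2.2 to $\varphi(u)=(\psi(u),f_0(\psi(u)))$. Put $x_0=\psi(u_0)$, and let $Z$ be the Jacobian of $\psi$ at $u_0$.

For $k=1,2$, the function $g_k=\gamma^k_0f_0+\gamma^k_1f_1$ is convex. Hence
$$\ell_k(x,t)=\gamma_0^kt-g_k(x_0)-\nabla g_k(x_0)^T(x-x_0)$$
is nonnegative on $\mathcal R$. Since $f_1\circ\psi=0$, we have
$$\ell_k(\varphi(u))=(\psi(u)-x_0)^TH_k(\psi(u)-x_0).$$
Thus $Z^TH_1Z$ and $Z^TH_2Z$ are contact forms. Restricting a quadratic form to a hyperplane lowers its rank by at most two. Identity (9), applied to these two forms, therefore gives $\sum_{i\ne j}\rho_i\ge n-3$ for all $j$. The size bound follows as in Corollary 2.1, with $n-2$ in place of $n$. □

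If $\mathcal K$ is polyhedral and $\bar x$ satisfies the linear constraints strictly, the theorem covers every relaxation of the epigraph of (P) that is at least as tight as the SDP relaxation. Its bound is at most four below the size in part 3 of Corollary 2.1.

## 3. Diagonal QCQPs

We now let $m\ge1$ be arbitrary and assume that all $Q_i$ are diagonal. The usual SOCP relaxation still has size $3n$. We ask whether it can again be compressed to $n+O(\sqrt n)$. Put
$$\omega_i=((Q_0)_{ii},\dots,(Q_m)_{ii})\in\mathbb R^{m+1},\qquad i=1,\dots,n.$$

**Condition 3.1.** *For every $d\ge1$, any $\binom{d+m}{m}$ or fewer of the $\omega_i$ impose linearly independent conditions on the homogeneous polynomials of degree $d$.*

For $m=1$ this is Condition 2.1. For each fixed $d$ it fails only on a proper algebraic subset of the data. For $d\ge n-1$ it holds whenever the $\omega_i$ are pairwise linearly independent, as products of linear forms show. The condition therefore holds on a dense open set.

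With several constraints, the role of interlacing is taken by commuting extensions of matrices, a notion studied by Degani et al. [5] in connection with cubature. We need the following property of such extensions.

**Lemma 3.1.** *Let*
$$M_k=\begin{pmatrix}T_k&X_k\\X_k^T&Y_k\end{pmatrix},\qquad k=1,\dots,m,$$
*be commuting symmetric matrices of order $n+\delta$ whose $n\times n$ blocks $T_k$ also commute. For each $d\ge1$ there is a subspace $L\subseteq\mathbb R^n$ of codimension at most $(d-1)\delta$ with the following property. If a polynomial $P$ of degree at most $d$ satisfies $P(M_1,\dots,M_m)=0$, then $P(T_1,\dots,T_m)$ vanishes on $L$.*

**Proof.** After an invertible linear substitution among the $M_k$, assume that $X_1$ has maximal rank in the span of the $X_k$. Let $Z$ be its range. Commutativity gives
$$X_kX_1^T=X_1X_k^T,\qquad T_kX_1+X_kY_1=T_1X_k+X_1Y_k.\tag{11}$$
By the first identity, $X_k$ maps the range of $X_1^T$ into $Z$. It also maps the null space of $X_1$ into $Z$, since otherwise $X_1+\varepsilon X_k$ would have larger rank for small $\varepsilon\ne0$ (an argument of Flanders [8]). Hence the range of every $X_k$ lies in $Z$. The second identity now gives $T_kZ\subseteq Z+T_1Z$.

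Define $Z_0=\{0\}$ and $Z_j=Z+T_1Z+\dots+T_1^{j-1}Z$. Then $\dim Z_j\le j\delta$ and $T_kZ_j\subseteq Z_{j+1}$. If $j\ge1$ and $v\perp Z_j$, then
$$M_k(v,0)=(T_kv,0),\qquad T_kv\perp Z_{j-1}.$$
Take $L=Z_{d-1}^\perp$. By induction, $M^\alpha(v,0)=(T^\alpha v,0)$ for all $v\in L$ and all multi-indices with $|\alpha|\le d-1$. After one more multiplication, the first blocks still agree. The first block of $P(M)(v,0)$ is therefore $P(T)v$. □

**Theorem 3.1.** *Let the $Q_i$ be diagonal, and let Assumption 2.1 and Condition 3.1 hold. Suppose that $\mathcal S$ has a formulation over $\prod_{j=1}^r\mathbb L^{\rho_j+2}$, and put $\delta=\sum_j\rho_j-n$. Then $\delta\ge0$ and*
$$(d-1)\,\delta\ge n-r\qquad\text{whenever }\binom{d+m}{m}>r.\tag{12}$$
*Consequently, the size is at least $n+(n/m)^{m/(m+1)}$.*

**Proof.** Choose a basis $\gamma^0,\dots,\gamma^m\in\Gamma$ of $\mathbb R^{m+1}$ with every $Q(\gamma^k)\succ0$, and put $H=\sum_{k=0}^mQ(\gamma^k)$. Part 1 of Lemma 2.2, applied with the functions (6), gives
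$$Q(\gamma^k)=\sum_j\theta_{jk}V_j^TV_j,\qquad \theta_{jk}\ge0.$$
Rescale each $V_j$, replacing it by zero if it is unused, so that $\sum_{k=0}^m\theta_{jk}=1$.

Stack the matrices $V_jH^{-1/2}$ into $V$. Then $V^TV=I$, so $\delta\ge0$ and $r\ge1$. For $k=1,\dots,m$, put $\Theta_k=\operatorname{diag}(\theta_{1k}I_{\rho_1},\dots,\theta_{rk}I_{\rho_r})$. The matrices
$$T_k:=V^T\Theta_kV=H^{-1/2}Q(\gamma^k)H^{-1/2}$$
are diagonal. Complete $V$ to an orthogonal matrix $O=[V,W]$. Lemma 3.1 applies to $M_k=O^T\Theta_kO$.

Let $a_i=((T_1)_{ii},\dots,(T_m)_{ii})$ and $D=\binom{d+m}m>r$. Up to positive scalars, the vectors $(1,a_i)$ are the images of the $\omega_i$ under one invertible linear map. Hence any $D$ or fewer of the $a_i$ impose independent conditions on polynomials of degree at most $d$.

Let $\mathcal P$ be the space of such polynomials that vanish at the $r$ points $(\theta_{j1},\dots,\theta_{jm})$. Then $\dim\mathcal P\ge D-r$, and $P(M)=0$ for every $P\in\mathcal P$. At least $n-(d-1)\delta$ coordinates are not identically zero on the subspace $L$ of Lemma 3.1. Since $P(T)$ is diagonal, every $P\in\mathcal P$ vanishes at the corresponding points $a_i$. If there were $r+1$ such points, we would have $\dim\mathcal P\le D-r-1$. This proves (12).

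Finally, take the least admissible $d$. Then
$$r\ge\binom{d-1+m}{m}\ge\Big(\frac{d-1}{m}\Big)^m.$$
The size is $n+z$ with $z=\delta+2r$. Inequality (12) gives $n\le r+mr^{1/m}\delta\le mz^{1+1/m}$. □

For $m=1$, taking $d=r$ in (12) recovers the sharp bound in part 1 of Corollary 2.1. We next show that the exponent cannot be raised for $m=2$.

Say that a list of $N$ points in $\mathbb R^2$, called *nodes*, *dilates* a list of $n$ points if some real matrix $V$ satisfies $V^TV=I$ and $V^T\Theta_iV=T_i$ for $i=1,2$. Here $\Theta_i$ and $T_i$ are the diagonal matrices of $i$th coordinates of the two lists. The construction below places both lists on a determinantal curve close to a union of lines. Such curves are familiar from the theory of commuting nonselfadjoint operators (Livšic et al. [15]).

**Lemma 3.2.** *For every $k\ge1$ there are $k(k+1)$ fixed nodes and a nonempty open set $\mathcal A\subseteq(\mathbb R^2)^{k^2}$ such that each list in $\mathcal A$ is dilated by the fixed nodes together with $2k+1$ further nodes. All nodes have positive coordinates.*

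**Proof.** Put $\delta=3k+1$. The total number of nodes is $N=k^2+\delta$.

*Step 1: a sufficient condition for dilation.* Suppose that $W\in\mathbb R^{N\times\delta}$ satisfies
$$W^TW=I,\qquad \Theta_2W=\Theta_1WS+WG,\tag{13}$$
where $S$ is diagonal and $G$ is arbitrary. Complete $W$ to an orthogonal matrix $[V,W]$, and let $T_i,X_i,Y_i$ be the blocks of $\Theta_i$ in this basis. Then $X_2=X_1S$ and $Y_2=Y_1S+G$. Since $\Theta_1$ and $\Theta_2$ commute,
$$T_1T_2-T_2T_1=X_2X_1^T-X_1X_2^T=0,\qquad T_2X_1=T_1X_1S+X_1G^T.$$
Thus the nodes dilate the list of joint eigenvalues of $(T_1,T_2)$.

Let $v$ be a joint eigenvector with eigenvalues $(\xi,\eta)$, where $\xi$ is not an eigenvalue of $\Theta_1$. Then $v^TX_1\ne0$, because otherwise $\Theta_1Vv=\xi Vv$. Multiplying the last displayed identity by $v^T$ shows that $\eta$ is an eigenvalue of $\xi S+G$.

*Step 2: a family of solutions of (13).* Call the indices $1,\dots,k$ *main* and the indices $k+1,\dots,\delta$ *auxiliary*. Set $S_{pp}=0$ for main indices and $S_{pp}=1$ for auxiliary ones. Let $G=\operatorname{diag}(1,\dots,\delta)+E$, where $E$ has zero diagonal.

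The numbers $\ell_p(\xi)=S_{pp}\xi+p$ increase strictly with $p$ when $\xi>0$. For small $E$ and $\xi\in[1,k+1]$, the matrix $\xi S+G$ therefore has simple real eigenvalues $\lambda_p(\xi)$. Let $u_p(\xi)$ be the left eigenvector whose $p$th entry is one. These are analytic in $(\xi,E)$, and
$$\lambda_p=\ell_p+\sum_{q\ne p}\frac{E_{pq}E_{qp}}{\ell_p-\ell_q}+O(\|E\|^3),\qquad (u_p)_q=\frac{E_{pq}}{\ell_p-\ell_q}+O(\|E\|^2)\quad(q\ne p).\tag{14}$$

Take the nodes $(j,\lambda_p(j))$, where $j=1,\dots,k+1$ for main $p$ and $j=1$ for auxiliary $p$. Choose positive weights $\mu_{pj}$ with $\sum_j\mu_{pj}=1$. Let the row of $W$ for node $(p,j)$ be $\sqrt{\sigma_p\mu_{pj}}\,u_p(j)$, with $\sigma_p$ near one. The second equation of (13) then holds identically.

The equation $W^TW=I$ holds at $E=0$ and $\sigma=\mathbf 1$. At that point, the linearization of its $(p,p)$ entry is $d\sigma_p$. The linearization of its $(p,q)$ entry is $\alpha_{pq}\,dE_{pq}+\alpha_{qp}\,dE_{qp}$, where
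$$\alpha_{pq}=\sum_j\frac{\mu_{pj}}{\ell_p(j)-\ell_q(j)}.$$
The summands have one sign, so $\alpha_{pq}\ne0$. Fix weights $\mu^\circ$. By the implicit function theorem, $W^TW=I$ determines $\sigma$ and the lower triangle of $E$ as analytic functions of $\mu$ near $\mu^\circ$ and of the upper triangle of $E$ near zero.

In the upper triangle, put $E_{pq}=\varepsilon t_{pq}$ when $p$ is main and $q$ is auxiliary, and put zero elsewhere. For these pairs, $E_{qp}=-\varepsilon t_{pq}\alpha_{pq}/\alpha_{qp}+O(\varepsilon^2)$. By (14), for main $p$ we have $\lambda_p(\xi)=p+\varepsilon^2F_p(\xi)$, where $F_p$ is analytic in $(\xi,\mu,t,\varepsilon)$ and
$$F_p(\xi)\big|_{\varepsilon=0}=\sum_{q=k+1}^{3k+1}\frac{\alpha_{pq}}{\alpha_{qp}}\cdot\frac{t_{pq}^2}{\xi+q-p}.\tag{15}$$

*Step 3: the joint eigenvalues.* At $\varepsilon=0$ the construction splits into blocks indexed by $p$. The joint eigenvalues are $(\xi_{pi},p)$, where $p$ is main and $\xi_{pi}\in(i,i+1)$, $i=1,\dots,k$, are the roots of $\sum_j\mu_{pj}/(\xi-j)=0$. The map $\mu\mapsto(\xi_{pi})$ is a diffeomorphism onto the product of these intervals, with inverse
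$$\mu_{pj}=\frac{\prod_i(j-\xi_{pi})}{\prod_{j'\ne j}(j-j')}.$$
These $k^2$ joint eigenvalues are distinct, so some fixed linear combination of $T_1$ and $T_2$ has simple spectrum. They consequently depend analytically on $(\mu,t,\varepsilon)$ near $(\mu^\circ,\mathbf 1,0)$. Their first coordinates, still denoted $\xi_{pi}$, remain nonintegral. By Step 1 and continuity, the joint eigenvalues are $(\xi_{pi},\lambda_p(\xi_{pi}))$.

*Step 4: openness.* Consider the map
$$(\mu,t)\longmapsto\big(\xi_{pi},\ F_p(\xi_{pi}),\ F_p(j)\big),\qquad 1\le p,i\le k,\quad 1\le j\le k+1.$$
Its domain and target both have dimension $3k^2+k$. At $(\mu^\circ,\mathbf 1)$ and $\varepsilon=0$, its Jacobian is block triangular, because the $\xi_{pi}$ do not depend on $t$. The block $\partial\xi/\partial\mu$ is nonsingular by Step 3. By (15), the $t$-block for each $p$ is, up to nonzero column factors, the Cauchy matrix $(1/(\zeta+q-p))_{\zeta,q}$. Here $\zeta$ runs over the $2k+1$ distinct numbers $\xi_{p1},\dots,\xi_{pk},1,\dots,k+1$. This block is also nonsingular.

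The Jacobian thus remains nonsingular for a fixed small $\varepsilon\ne0$. For that $\varepsilon$, the joint eigenvalues and the second coordinates of the main nodes together fill an open set. Fixing the main nodes leaves an open set $\mathcal A$ of lists. For small $\varepsilon$, all nodes have positive coordinates. □

**Theorem 3.2.** *Let $m=2$ and $n\ge2$. There is a nonempty open set of diagonal triples $(Q_0,Q_1,Q_2)$, satisfying Assumption 2.1 and Condition 3.1 and with $Q_1,Q_2$ indefinite, for which $\mathcal S$ has an SOCP formulation of size at most $n+28n^{2/3}$.*

**Proof.** Put $k=\lfloor(n-1)^{1/3}\rfloor$. Divide the first $k^3$ variables into $k$ groups of $k^2$. In each group take $\omega_i=h_i(1,a_i)$, where $h_i>0$ and the list $(a_i)$ lies in $\mathcal A$. For the remaining variables take any $\omega_i$ with signs $(+,-,-)$. These data form an open set on which $Q_0\succ0$ and $Q_1,Q_2$ are indefinite. Intersect it with a dense open set on which Condition 3.1 holds.

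By Lemma 3.2, each group's contribution to $\Phi(x)$ equals $\sum_\theta(1,\theta)\,z_\theta(x)^2$, where $\theta$ runs over the nodes and the $z_\theta$ are linear forms. For each fixed node, collect its $k$ forms from the different groups into one vector. Leave the $k(2k+1)$ other forms and the $n-k^3$ remaining variables as scalars. We obtain
$$\Phi(x)=\sum_j\beta_j\|V_jx\|^2,$$
where each vector $\beta_j$ is either positive or equal to some $\omega_i$. In both cases $\beta_j\in\Gamma^*$.

The projection of the system $\|V_jx\|^2\le y_j$, $\sum_j\beta_jy_j\le s$ is convex and contains every $(x,s)$ with $\Phi(x)\le s$. It also satisfies $x^TQ(\gamma)x\le\gamma^Ts$ for all $\gamma\in\Gamma$. By Lemma 2.1 it equals $\mathcal S$. Since $n-k^3\le3k^2+3k+1$, its size is
$$k(k+1)(k+2)+3k(2k+1)+3(n-k^3)\le n+15k^2+11k+2\le n+28n^{2/3}.\qquad\square$$

## 4. Conclusions

Under a definiteness assumption, we have classified the products of Lorentz and semidefinite cones that describe the SDP relaxation of the GETRS. When the generalized eigenvalues are distinct, the two relaxations of Jiang and Li [13] can be shrunk by factors tending to three and two, respectively, and no further. For generic diagonal QCQPs with $m$ constraints, the size of an SOCP formulation exceeds $n$ by at least $(n/m)^{m/(m+1)}$.

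These results concern cone dimensions. The matrices in (7) may be dense, and our construction uses the full generalized spectrum, so we make no claim about running time. Theorem 3.2 shows that the exponent $2/3$ in the lower bound cannot be raised, but it does not give an upper bound for every instance with two constraints. We leave open the worst case for $m=2$ and the sharpness of the exponent for $m\ge3$.
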